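\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{A Short Convergence Proof for the Primal-Dual Approach\\ to Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constrained Markov decision process (CMDP) can be solved by pairing one regularized policy update with one subgradient step on the Lagrangian multipliers. Chen, Dong and Wang showed that the cost gap and the constraint violation of this method are $O(\log(T)/\sqrt T)$ after $T$ iterations. In this work, we derive their theorem from a single Taylor expansion of a function of one real variable. The proof fits on a page and quotes no result from mirror descent or online learning. It covers countable state and action spaces, several constraints, and arbitrary step sizes. We recover the original bounds for decreasing step sizes as stated. We recover those for constant step sizes as stated once the subgradient bound in the hypotheses is chosen above an explicit threshold, and we show by example that two of them are false without a threshold.
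\end{abstract}

\section{Introduction}

Operating a stochastic system often means keeping one cost low while several others stay within budget. The constrained Markov decision process (CMDP) is the standard model for this task \citep{alt}. Lagrangian duality turns it into a saddle point problem, and \citet{cdw} showed that one policy update per multiplier update is enough to solve that problem. Their main result, Theorem 1, bounds the cost gap and the constraint violation of the averaged policy, for both decreasing and constant step sizes. In this paper, we give a simpler proof of it.

The usual analysis treats the policy and the multiplier as two separate learners. It bounds the regret of each and then combines the two bounds. We use instead that, apart from normalization and projection, an iteration moves $(\log\pi,\lambda)$ along a straight line. We restrict one potential function to this line and differentiate twice. The first derivative is a difference of two Lagrangian values. The second is a variance plus a squared norm, and the hypotheses bound both directly. Taylor's formula then gives one inequality, from which all the bounds follow.

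The calculation also corrects the constants for constant step sizes. The original theorem assumes that some constant $G$ bounds the subgradients. We show that all six of its inequalities hold for a suitable such $G$, and that two of them can fail for an arbitrary one. We leave one numerical factor undecided. For an arbitrary $G$ and a discount rate $\gamma<3/4$, our constant-step upper bound on the cost has $1-\gamma/2$ where the original has $5/8$. The original proof does not establish $5/8$ in that case either (see Section \ref{sec:theory}).

\subsection{Literature review}

The convergence proofs we know for this method fall into three groups: proximal arguments, policy improvement arguments, and reductions to online learning.

\citet{cdw} follow the first route, building on \citet{no}. They apply a three-point inequality for Bregman divergences to each update, and control the policy step by the inequalities of H\"older, Young and Pinsker. They then treat the constraints and the cost in separate calculations. We refer throughout to their January 2021 version, and make no claim about the constants in the journal version \citep{cdwz}.

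\citet{ding20,ding25} follow the second route for finite CMDPs with one constraint. They prove an approximate policy improvement lemma and estimate the drift of the multiplier. They deduce approximate feasibility from a lemma on the optimal value as a function of the budget.

\citet{jain} follow the third route, which gives the shortest earlier proof we know. They bound both errors by a primal and a dual regret, again for one constraint, and import the regret bounds from the theory of online mirror descent \citep{orabona}. Our proof needs neither this reduction nor the imported theorems. It also does without the three-point inequality, Pinsker's inequality and policy improvement. More recent work, such as \citet{lu}, modifies the algorithm to obtain guarantees for the last iterate, which is a different question.

The individual ideas we use are not new. Adding a primal and a dual divergence is classical for saddle point problems \citep{njls}, and \citet{ding23} use a potential of the same form as ours for a regularized CMDP algorithm. \citet{akl} expand the log-policy to second order in their regret lemma for the natural policy gradient. Bounding the second derivative of a log-partition function as a variance is the usual proof of Hoeffding's lemma, which underlies the analysis of exponential weights \citep{cbl}. Identity \eqref{eq:pd} is due to \citet{kl}, and we reprove it in two lines. The multiplier with which we test feasibility is the one used by \citet{no} and \citet{cdw}. Our contribution is to merge these steps into one calculation, and to give the corrected constants and the example in Section \ref{sec:example}.

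\subsection{Organization of the paper and notations}

Sections \ref{sec:cmdp} and \ref{sec:alg} recall the model and the algorithm. Section \ref{sec:theory} states the convergence results, Section \ref{sec:example} tests their constants on an example, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

We write $\|x\|$ for the Euclidean norm and $[x]^+$ for the coordinate-wise positive part of $x\in\R^K$. Inequalities between vectors are coordinate-wise. The Kullback-Leibler divergence is $\mathrm{KL}(p\|p')=\sum_a p(a)\log(p(a)/p'(a))\ge0$.

\section{Constrained Markov Decision Process}\label{sec:cmdp}

Let the state space $\mathcal S$ and the action space $\mathcal A$ be finite or countably infinite. Let $P$ be the transition kernel, $\mu_0$ the initial distribution, and $\gamma\in(0,1)$ the discount rate. We abbreviate $\beta=1-\gamma$. Given a cost $c(s,a)\in\R$ and auxiliary costs $d(s,a)\in\R^K$, set
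\[
C(\pi)=\beta\,\E^\pi\sum_{t\ge0}\gamma^t c(s_t,a_t),\qquad
D(\pi)=\beta\,\E^\pi\sum_{t\ge0}\gamma^t d(s_t,a_t),\qquad s_0\sim\mu_0 .
\]
The problem is to minimize $C(\pi)$ subject to $D(\pi)\le q$. Its Lagrangian is
\[
L(\pi,\lambda)=C(\pi)+\lambda^\top(D(\pi)-q),\qquad \lambda\in\R^K_+ .
\]
Here a policy is either stationary or a \emph{mixing policy}, which draws a stationary policy at time zero and follows it forever. Thus $C$, $D$ and $L(\cdot,\lambda)$ are linear under mixing.

Let $c^\lambda=c+\lambda^\top(d-q)$. For a stationary policy $\pi$, define
\[
Q^{\pi,\lambda}(s,a)=\beta\,\E^\pi\Big[\sum_{t\ge0}\gamma^tc^\lambda(s_t,a_t)\,\Big|\,s_0=s,a_0=a\Big],\qquad
V^{\pi,\lambda}(s)=\sum_a\pi(a|s)Q^{\pi,\lambda}(s,a).
\]
Conditioning on the first transition and on the initial state gives, respectively,
\begin{equation}\label{eq:bellman}
Q^{\pi,\lambda}(s,a)=\beta c^\lambda(s,a)+\gamma\sum_{s'}P(s'|s,a)V^{\pi,\lambda}(s'),\qquad
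L(\pi,\lambda)=\E_{s\sim\mu_0}V^{\pi,\lambda}(s).
\end{equation}

\section{The Primal-Dual Algorithm}\label{sec:alg}

The algorithm and the theorem of \citet{cdw} are formulated in terms of a saddle point $(\pi^*,\lambda^*)$, which we fix as they do. That is,
\begin{equation}\label{eq:saddle}
L(\pi^*,\lambda)\le L^*\le L(\pi,\lambda^*)\qquad\text{for all $\lambda\in\R^K_+$ and all policies $\pi$,}
\end{equation}
where $L^*=L(\pi^*,\lambda^*)$ is the optimal cost. Choose $M\ge\|\lambda^*\|$ and $r>0$, and let
\[
\Lambda_M=\{\lambda\in\R^K_+:\|\lambda\|\le M+r\}.
\]
The algorithm starts from a stationary policy $\pi_0$ and a multiplier $\lambda_0\in\Lambda_M$. With step sizes $\eta_m>0$, it computes
\begin{align*}
\pi_{m+1}(a|s)&\propto\pi_m(a|s)\exp\{-\eta_mQ^{\pi_m,\lambda_m}(s,a)\},\\
\lambda_{m+1}&=\mathrm{Proj}_{\Lambda_M}\{\lambda_m+\eta_m(D(\pi_m)-q)\},
\end{align*}
where the projection is Euclidean. The output $\bar\pi_T$ mixes $\pi_0,\dots,\pi_{T-1}$ with probabilities proportional to $\eta_0,\dots,\eta_{T-1}$.

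\section{Convergence Analysis}\label{sec:theory}

We keep the three assumptions of \citet{cdw}.

\begin{assumption}[Costs bounded below]\label{a1}
The function $c$ and the coordinates of $d$ are bounded below.
\end{assumption}

\begin{assumption}[Slater's condition]\label{a2}
Some policy satisfies all $K$ constraints strictly.
\end{assumption}

\begin{assumption}[Bounded subgradients]\label{a3}
For some $G>0$, we have $\|D(\pi)-q\|\le G$ and $|Q^{\pi,\lambda}(s,a)|\le G$ for all $\pi$, $s$, $a$ and all $\lambda\in\Lambda_M$.
\end{assumption}

The first two assumptions make the expectations well defined and support the duality theory behind \eqref{eq:saddle}. They have no further role here. We call $G$ \emph{admissible} if Assumption \ref{a3} holds with it. Any number larger than an admissible constant is again admissible.

Let $\nu^*(s,a)=\beta\sum_{t\ge0}\gamma^t\,\mathbb P^{\pi^*}(s_t=s,a_t=a)$ be the occupation measure of $\pi^*$. Factor it as $\nu^*(s,a)=\nu^*(s)\pi^*(a|s)$, which also defines $\pi^*(a|s)$ when $\pi^*$ is a mixing policy. For a stationary $\pi$, put
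\[
\Phi(\pi)=\sum_s\nu^*(s)\,\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi(\cdot|s)\big).
\]
Then $\Phi_0:=\Phi(\pi_0)$ is the quantity $\Phi^{\pi^*}(\pi^*\|\pi_0)$ of \citet{cdw}. We take it to be finite, since the bounds are vacuous otherwise. Finally, define
\[
\rho=\|\lambda^*-\lambda_0\|+r,\qquad
B=\frac{G^2}{2}\Big(1+\frac1\beta\Big),\qquad
\varepsilon_T(x)=\frac{\Phi_0/\beta+x^2/2+B\sum_{m<T}\eta_m^2}{\sum_{m<T}\eta_m}.
\]

\begin{theorem}[Convergence for arbitrary step sizes]\label{thm}
Under Assumptions \ref{a1}--\ref{a3}, for every admissible $G$, all positive step sizes and all $T\ge1$,
\begin{equation}\label{eq:main}
\big\|[D(\bar\pi_T)-q]^+\big\|\le X_T,\qquad
-\|\lambda^*\|\,X_T\le C(\bar\pi_T)-L^*\le Y_T,
\end{equation}
with $X_T=\varepsilon_T(\rho)/r$ and $Y_T=\varepsilon_T(\|\lambda_0\|)$.
\end{theorem}

Both errors are therefore $O(\log(T)/\sqrt T)$ if $\eta_m=\Theta(1/\sqrt m)$, and $O(1/(\eta T)+\eta)$ if $\eta_m=\eta$. Substituting these step sizes gives the six inequalities of \citet[Theorem 1]{cdw} in their original form.

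\begin{corollary}[The original bounds]\label{cor}
Let Assumptions \ref{a1}--\ref{a3} hold.

\emph{(a)} Let $\eta_m=\Theta(1/\sqrt m)$. For every admissible $G$, there are $\kappa_1,\kappa_2>0$ such that \eqref{eq:main} holds for all $T\ge2$ with
\[
X_T=\frac{G^2\big(1+\frac58\kappa_2\log T\big)+\Phi_0}{2r\beta\kappa_1\sqrt T},\qquad
Y_T=\frac{\frac58G^2\kappa_2\log T+\Phi_0+\|\lambda_0\|^2/2}{\beta\kappa_1\sqrt T}.
\]

\emph{(b)} Let $\eta_m=\eta$. Take any admissible $G_0$, and choose the constant in Assumption \ref{a3} so that $G^2\ge\max\{8G_0^2,\ \rho^2+\Phi_0/\beta\}$. Then \eqref{eq:main} holds for all $\eta>0$ and $T\ge1$ with
\begin{equation}\label{eq:printed}
X_T=\frac{G^2+\Phi_0/\beta}{2rT\eta}+\Big(\frac12+\frac1{8\beta}\Big)\frac{G^2\eta}{2r},\qquad
Y_T=\frac{\Phi_0/\beta+\|\lambda_0\|^2/2}{T\eta}+\frac{5G^2\eta}{8\beta}.
\end{equation}
\end{corollary}

The original statement puts no threshold on $G$ in part (b). Section \ref{sec:example} shows that the two bounds involving $X_T$ need one. The discrepancy comes from the feasibility estimate in the original proof, where a division by $r$ produces $2r$ in two terms, and where $\max_{\lambda\in\Lambda_M}\|\lambda-\lambda_0\|^2$ is replaced by $G^2$.

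For the bound involving $Y_T$, note that $B=(1-\gamma/2)G^2/\beta$. Hence Theorem \ref{thm} gives the $Y_T$ of \eqref{eq:printed} for every admissible $G$ when $\gamma\ge3/4$. For smaller $\gamma$, we do not know whether a threshold is needed. The original proof reaches $5/8$ by reading the total variation norm as the $\ell_1$ norm in H\"older's inequality and as half of it in Pinsker's inequality. With either convention used throughout, its factor $1/8$ becomes $1/2$, which leads to our $B$.

\section{Application to a Two-Action Problem}\label{sec:example}

In this section, we compare Theorem \ref{thm} with \eqref{eq:printed} on a problem where the iterates can be followed by hand. There is one state, and the actions are $a=\pm1$. Let $c(a)=-a$, $d(a)=a$, $q=0$ and $\gamma=1/2$. A stationary policy with mean action $x$ has
\[
C=-x,\qquad D=x,\qquad L=(\lambda-1)x,\qquad Q^{\pi,\lambda}(a)=(\lambda-1)(a+x)/2 .
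\]
So $\pi^*$ is uniform, $\lambda^*=1$ and $L^*=0$. Take $M=r=\lambda_0=1$. Then $\Lambda_M=[0,2]$, Assumptions \ref{a1}--\ref{a3} hold, and the admissible constants are the numbers $G\ge1$.

Write $\pi_m(a)\propto e^{\theta_ma}$, so that $\pi_m$ has mean action $\tanh\theta_m$. The policy update reads
\[
\theta_{m+1}=\theta_m-\eta(\lambda_m-1)/2\ge\theta_m-\eta/2 .
\]
For a positive integer $n$, choose $\theta_0=n^2+n$, $\eta=1/n$ and $T=2n^3$. Then $\theta_m\ge n$ for all $m<T$, and
\[
[D(\bar\pi_T)-q]^+=L^*-C(\bar\pi_T)\ge\tanh n\longrightarrow1\qquad(n\to\infty).
\]
On the other hand, $\Phi_0=\log\cosh\theta_0\le n^2+n$, so the $X_T$ of \eqref{eq:printed} is at most
\[
\frac{G^2+2n^2+2n}{4n^2}+\frac{3G^2}{8n}\longrightarrow\frac12 .
\]
For every fixed $G$, both the feasibility bound and the lower bound on the cost thus fail when $n$ is large. For instance, $G=1$ and $n=5$ give a violation above $0.999$ against a claimed bound of at most $0.685$. The threshold in Corollary \ref{cor}(b) must therefore depend on $\pi_0$.

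By contrast, the $X_T$ of Theorem \ref{thm} with $G=1$ equals $(2\Phi_0+1/2)/(2n^2)+3/(2n)$, which tends to $1$. Its coefficient of $\Phi_0$ cannot be lowered.

\section{Conclusion and Future Directions}\label{sec:conclusion}

We have obtained the convergence of the primal-dual algorithm from the first two derivatives of one potential along one iteration. The resulting bounds hold for all step sizes, and the feasibility bound has the best possible coefficient of the initial divergence. It remains to decide whether the factor $5/8$ in \eqref{eq:printed} is valid for the smallest admissible $G$ when $\gamma<3/4$. It would also be useful to have an equally short analysis when the $Q$-function is estimated by simulation, a case that neither the original theorem nor ours covers.

\newpage
\appendix
\section*{Appendix. Proof of Main Results}

Theorem \ref{thm} rests on one lemma, which tracks a potential through a single iteration.

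\begin{lemma}\label{lem}
Fix $\lambda\in\Lambda_M$ and let $F_m=\Phi(\pi_m)/\beta+\frac12\|\lambda_m-\lambda\|^2$. Then, for all $m\ge0$,
\[
F_{m+1}\le F_m-\eta_m\big(L(\pi_m,\lambda)-L^*\big)+B\eta_m^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
By induction we may assume that $F_m$ is finite. Write $Q=Q^{\pi_m,\lambda_m}$, $V=V^{\pi_m,\lambda_m}$ and $g=D(\pi_m)-q$. Let $\pi^\tau(a|s)=\pi_m(a|s)e^{-\tau Q(s,a)}/Z_\tau(s)$, where $Z_\tau(s)$ normalizes. The potential after an unprojected step of size $\tau$ is
\begin{align*}
f(\tau)&:=\Phi(\pi^\tau)/\beta+\tfrac12\|\lambda_m+\tau g-\lambda\|^2\\
&\phantom{:}=F_m+\beta^{-1}\E_{\nu^*}\big[\tau Q(s,a)+\log Z_\tau(s)\big]+\tau(\lambda_m-\lambda)^\top g+\tfrac12\tau^2\|g\|^2 .
\end{align*}
Projection onto the convex set $\Lambda_M$ does not increase the distance to $\lambda$, so $F_{m+1}\le f(\eta_m)$.

The first two derivatives of $\log Z_\tau(s)$ are minus the mean, and the variance, of $Q(s,\cdot)$ under $\pi^\tau(\cdot|s)$. They are bounded by $G$ and $G^2$, so we may differentiate under the expectation:
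\[
f'(0)=\beta^{-1}\E_{\nu^*}[Q-V]+(\lambda_m-\lambda)^\top g,\qquad f''(\tau)\le G^2/\beta+\|g\|^2\le2B .
\]
The second term of $f'(0)$ equals $L(\pi_m,\lambda_m)-L(\pi_m,\lambda)$. The first telescopes, by \eqref{eq:bellman} and the boundedness of $V$:
\begin{equation}\label{eq:pd}
\begin{split}
\beta^{-1}\E_{\nu^*}[Q-V]&=\E^{\pi^*}\sum_{t\ge0}\gamma^t\big(\beta c^{\lambda_m}(s_t,a_t)+\gamma V(s_{t+1})-V(s_t)\big)\\
&=L(\pi^*,\lambda_m)-L(\pi_m,\lambda_m).
\end{split}
\end{equation}
Hence $f'(0)=L(\pi^*,\lambda_m)-L(\pi_m,\lambda)\le L^*-L(\pi_m,\lambda)$ by \eqref{eq:saddle}. Taylor's formula gives $f(\eta_m)\le F_m+\eta_mf'(0)+B\eta_m^2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Sum Lemma \ref{lem} over $m<T$, use $F_T\ge0$, and divide by $\sum_{m<T}\eta_m$. As $L$ is linear under mixing,
\begin{equation}\label{eq:gap}
L(\bar\pi_T,\lambda)-L^*\le\varepsilon_T(\|\lambda-\lambda_0\|)\qquad\text{for all }\lambda\in\Lambda_M .
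\end{equation}
The choice $\lambda=0$ gives $C(\bar\pi_T)-L^*\le Y_T$.

Next let $v=[D(\bar\pi_T)-q]^+$. If $v\ne0$, choose $\lambda=\lambda^*+rv/\|v\|$, which lies in $\Lambda_M$ and within distance $\rho$ of $\lambda_0$. Since $v^\top(D(\bar\pi_T)-q)=\|v\|^2$, \eqref{eq:saddle} and \eqref{eq:gap} give
\[
r\|v\|\le L(\bar\pi_T,\lambda^*)+r\|v\|-L^*=L(\bar\pi_T,\lambda)-L^*\le\varepsilon_T(\rho).
\]
Thus $\|v\|\le X_T$, which also holds if $v=0$. Finally, $L^*\le L(\bar\pi_T,\lambda^*)\le C(\bar\pi_T)+\|\lambda^*\|\,\|v\|$ gives the lower bound on the cost.
\end{proof}

It remains to match the constants with the original ones.

\begin{proof}[Proof of Corollary \ref{cor}]
(a) There are $k_1,k_2>0$ with $\sum_{m<T}\eta_m\ge k_1\sqrt T$ and $\sum_{m<T}\eta_m^2\le k_2\log T$ for all $T\ge2$. Since $B\le G^2/\beta$,
\[
\varepsilon_T(x)\le\frac{\Phi_0+x^2/2+G^2k_2\log T}{\beta k_1\sqrt T}.
\]
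Take $\kappa_1=k_1/2$ and $\kappa_2=\frac85(k_2+\rho^2/G^2)$, and use $\rho^2/2\le\rho^2\log T$.

(b) Apply Theorem \ref{thm} with $G_0$, and let $B_0$ be the corresponding value of $B$. The resulting bounds are
\[
\frac{2\Phi_0/\beta+\rho^2}{2rT\eta}+\frac{B_0\eta}{r}
\qquad\text{and}\qquad
\frac{\Phi_0/\beta+\|\lambda_0\|^2/2}{T\eta}+B_0\eta .
\]
They do not exceed those in \eqref{eq:printed}, because the choice of $G$ ensures
\[
\frac{2\Phi_0}\beta+\rho^2\le G^2+\frac{\Phi_0}\beta,\qquad
B_0\le\frac{G^2}{16}\Big(1+\frac1\beta\Big)\le\Big(\frac12+\frac1{8\beta}\Big)\frac{G^2}2\le\frac{5G^2}{8\beta}. \qedhere
\]
\end{proof}

\end{document}
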